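\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Number of Factors Needed for Root-Finding\\ in Uniform Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The subtree product estimator for the root of a uniform attachment tree scores a vertex by a product with one factor for each edge between that vertex and the centroid. We ask how many of these factors are needed. Suppose that each vertex is ranked using only the part of the tree cut off by the $r$th such edge, and let $K_r(\eps)$ be the least number of top-ranked vertices that can contain the root with probability at least $1-\eps$ in the limit of large trees. We determine $K_r(\eps)$ up to a factor $1+o(1)$ as $\eps\to0$, uniformly in $r$. An asymptotically optimal score is the product of the first $r$ factors with the last one squared. For fixed $r$, we find that $K_r(\eps)$ is asymptotic to an explicit multiple of $\eps^{-1/r}$. Writing $\ell=\log(1/\eps)$, we also show that it is asymptotic to the number needed by the full product exactly when $(r-\sqrt{\ell})/\ell^{1/4}\to\infty$, and we compute the profile of this transition.
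\end{abstract}

\section{Introduction}

Root-finding is the problem of recovering the first vertex of a randomly growing tree from a single unlabeled snapshot. It serves as a model for tracing a rumor or an infection to its source. We work with the uniform attachment tree $T_n$, which starts from the root $1$ and in which each vertex $j\in\{2,\ldots,n\}$ is joined to a uniformly chosen earlier vertex. An algorithm with \emph{budget} $K$ returns $K$ vertices, and its \emph{error} is the probability that the root is not among them. Writing $(T,v)_{u\downarrow}$ for the subtree of $u$ when $T$ is rooted at $v$, the subtree product estimator of \cite{shah,bubeck} returns the $K$ vertices with the smallest values of
$$\varphi(v)=\prod_{u\neq v}|(T,v)_{u\downarrow}|.$$
It has the least error for each budget \cite{crane}. The budget it needs for error $\eps$ is $\exp(\Theta(\sqrt{\log(1/\eps)}))$, with the lower bound due to \cite{bubeck} and the upper bound to \cite{addario}.

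The analysis in \cite{bubeck} rests on the lower tail of $X=\prod_{i\geq1}\min\{E_1+\cdots+E_i,1\}$, where the $E_i$ are independent standard exponentials. Justice and Shyamalkumar \cite{justice} recognized $X$ as a Poisson product of uniforms and deduced a family of bounds.

\vspace{2mm}
\noindent\textbf{Theorem 1 from \cite{justice}} (rate one): For $\alpha\in(0,1)$ and $t>0$,
\begin{equation}\label{JS}
\prob(X\leq t)\leq e^{\alpha/(1-\alpha)}t^{\alpha}.
\end{equation}

With $\alpha=1-1/r$, the right side of \eqref{JS} is $t$ multiplied by $e^{r-1}t^{-1/r}$, and the best choice of $r$ is $\sqrt{\log(1/t)}$. This multiplier passes from the budget $1/t$ of the simplest root-finding methods to the scale of the optimal budget. It is natural to wonder whether each intermediate value is also the budget of an estimator, one that uses only $r$ factors of the product.

To make the question precise, fix a vertex $v$ of a tree with $n$ vertices, and consider the edges whose removal leaves $v$ in a component with fewer than $n/2$ vertices. They form a path $v=v_1,v_2,\ldots,v_{D+1}$ ending at a centroid. Let $a_i$ be the size of the component of $v$ when $v_iv_{i+1}$ is removed. Since $\varphi(v_{i+1})/\varphi(v_i)=a_i/(n-a_i)$ and centroids minimize $\varphi$, we have
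\begin{equation}\label{factors}
\frac{\min_u\varphi(u)}{\varphi(v)}=\prod_{i=1}^{\infty}z_i(v),\qquad
z_i(v)=\begin{cases}a_i/(n-a_i)&\text{if } i\leq D,\\ 1&\text{if } i>D.\end{cases}
\end{equation}
As in $X$, the factors increase and are eventually equal to one.

Let $r\in\{1,2,\ldots,\infty\}$. If $D\geq r$, the \emph{view} of $v$ is its component after $v_rv_{r+1}$ is removed, taken as an unlabeled tree with $v$ and $v_r$ distinguished. If $D<r$, the view is the whole unlabeled tree with $v$ distinguished. An \emph{$r$-local ranking} orders the vertices by a real function of their views, which may depend on $n$ and $\eps$. Ties are broken by independent uniform marks on the vertices. This class contains every score computed from $z_1,\ldots,z_r$. It also contains every score computed from the ball of radius $r$ about $v$ together with the component sizes on both sides of each edge in the ball. We let $K_r(\eps)$ be the least $K$ for which the top $K$ vertices of some $r$-local ranking have error at most $\eps$ in the limit superior as $n\to\infty$. In particular, $K_\infty(\eps)$ is the budget of the subtree product estimator.

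The closest earlier results concern particular scores. Jordan centrality ranks by $z_1$ and needs a budget of order $1/\eps$; see \cite{bubeck,coll}. B\"aumler, Briend and Jorritsma \cite{baumler} introduced a Jordan-$r$ centrality, which is $r$-local and is essentially the product $a_1\cdots a_r$. They proved that Jordan-$2$ needs a budget of order $\sqrt{\log(1/\eps)/\eps}$, and they predicted an error of order $K^{-r\pm o(1)}$ for fixed $r\geq3$. We know of no earlier lower bound for the whole class of $r$-local rankings that depends on $r$, and of no result in which $r$ grows with $1/\eps$.

We answer the question for all $r$ at once. Put $\ell=\log(1/\eps)$ and
\begin{equation}\label{F}
F_r(\ell)=\sum_{k=0}^{\infty}\frac{\ell^k}{k!\prod_{j=1}^k\min\{j,r\}},\qquad
\gamma_r=\Big(1+\frac1r\Big)^{r-1}\Big(\frac{(r+1)^{r-1}}{r!}\Big)^{1/r},
\end{equation}
with $\gamma_\infty=\lim_r\gamma_r=e^2$. Theorem \ref{main} states that $K_r(\eps)\sim\gamma_rF_r(\ell)$ as $\eps\to0$, uniformly in $r$. It also states that this budget is asymptotically attained by ranking in decreasing order of
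\begin{equation}\label{score}
\sigma_r=z_1\cdots z_{r-1}z_r^2,\qquad\sigma_\infty=\prod_{i\geq1}z_i.
\end{equation}
For example, $K_2(\eps)\sim\sqrt{27/(2\eps)}$, which removes the logarithm from the budget of \cite{baumler}. For $r\leq\sqrt\ell$ the budget has order $r^{-1/2}e^r\eps^{-1/r}$, so it agrees with the multiplier in \eqref{JS} up to a factor of order $\sqrt r$. Further factors stop helping in a window of width $\ell^{1/4}$ about $r=\sqrt\ell$. The endpoint $r=\infty$ sharpens the estimate of \cite{addario}, but our subject is the dependence on $r$.

We first express both the number of high-scoring vertices and the lower tail of the root's score through one power series, and we show that the count is strongly concentrated. This gives the upper bound. We then prove lower bounds for arbitrary $r$-local rankings and compare the two.

\section{A Counting Representation and an Upper Bound}

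We use two standard facts. First, $T_h$ is uniform among the $(h-1)!$ increasing trees on $\{1,\ldots,h\}$. Second, and as a consequence, it has the following \emph{splitting property}. Condition on $T_h$ containing a given subtree $S$ that includes the root, and on the vertex sets of the components left when the edges of $S$ are deleted. Then these components, rooted at the vertices of $S$, are independent uniform attachment trees.

For a vertex at depth $k$ in a rooted tree, its \emph{ancestral sizes} $a_1<\cdots<a_k$ are the sizes of the subtrees of the vertex, its parent, and so on, with the root omitted. In $T_n$, those that are less than $n/2$ agree with the $a_i$ in \eqref{factors}. Their intensity is explicit.

\begin{lemma}\label{paths}
Let $1\leq a_1<\cdots<a_k<h$. The expected number of vertices of $T_h$ at depth $k$ with these ancestral sizes is $1/(a_1\cdots a_k)$. The expected number at depth at least $k$ whose first $k$ ancestral sizes are these is $h/((a_k+1)a_1\cdots a_k)$.
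\end{lemma}

\begin{proof}
The expected number of children of the root with subtree size $a<h$ is
$$\binom{h-1}{a}\frac{(a-1)!\,(h-a-1)!}{(h-1)!}=\frac1a.$$
The splitting property and induction give the first claim. Summing over all choices of the later sizes multiplies the answer by $\prod_{j=a_k+1}^{h-1}(1+1/j)=h/(a_k+1)$.
\end{proof}

Now fix $r$, a scale $n$ and a level $L\geq0$. In a rooted tree with at most $n$ vertices, call a vertex at depth $k$ \emph{shallow} if $k<r$ and \emph{deep} otherwise. Put $y_i=a_i/n$ and
$$s(v)=\begin{cases}y_1\cdots y_k&\text{if $v$ is shallow},\\ y_1\cdots y_{r-1}y_r^2&\text{if $v$ is deep}.\end{cases}$$
We say that $v$ is \emph{counted} if $s(v)\geq e^{-L}$; the root has $s=1$. For $x\geq0$ define
$$P_r(x)=\sum_{0\leq k<r}\frac{x^k}{(k!)^2},\qquad
Q_r(x)=\sum_{k\geq r}\frac{x^k}{k!\,(r-1)!\,(r+1)^{k-r+1}},\qquad G_r=P_r+Q_r.$$
We take $Q_\infty=0$, and $Q_r(x)=0$ for $x<0$. Equivalently,
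$$G_r(x)=\sum_{k\geq0}\frac{x^k}{k!\,d_1\cdots d_k},\qquad d_j=\begin{cases}j&\text{if }j<r,\\ r+1&\text{if }j\geq r.\end{cases}$$
Comparing coefficients gives
\begin{equation}\label{Gfacts}
\frac{G_r}{r+1}\leq G_r'\leq1+\frac{G_r}{2},\qquad G_r\geq\frac{G_\infty}{2}.
\end{equation}
For $m=e^{-b}\in(0,1]$ we also write
$$p(m)=1+\sum_{1\leq k<r}\frac{(L-kb)_+^k}{(k!)^2},\qquad q(m)=Q_r(L-(r+1)b).$$
Throughout, $o_n(1)$ denotes a term that vanishes as $n\to\infty$ with $L$ and $r$ fixed.

\begin{lemma}\label{means}
Let $m=h/n=e^{-b}$. For $1\leq k<r$, the expected number of counted vertices of $T_h$ at depth $k$ is $(L-kb)_+^k/(k!)^2+o_n(1)$. The expected numbers of shallow and deep counted vertices are $p(m)+o_n(1)$ and $q(m)+o_n(1)$. The errors are uniform over $h\leq n$ and over bounded sets of levels.
\end{lemma}

\begin{proof}
By Lemma \ref{paths}, the expectations at depth $k$ and for deep vertices are Riemann sums for the mass of $\{s\geq e^{-L}\}$ under the measures
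\begin{equation}\label{measures}
\prod_{i=1}^k\frac{dy_i}{y_i}\qquad\text{and}\qquad\frac{m}{y_r}\prod_{i=1}^r\frac{dy_i}{y_i}
\end{equation}
on increasing sequences in $(0,m)$. On this set every $y_i$ is at least $e^{-L}$, so the sums converge uniformly. The same observation shows that
\begin{equation}\label{depth}
\E\,\#\{\text{counted vertices at depth }k\}\leq(L+1)^k/k!,
\end{equation}
which justifies summing over $k$ when $r=\infty$.

The substitution $y_i=me^{-x_i}$ turns the first mass into the volume of the ordered part of a simplex, namely $(L-kb)_+^k/(k!)^2$. For the second, scaling by $m$ reduces to $m=1$ at level $x=L-(r+1)b$. Setting $y_r=e^{-y}$ and integrating out the other variables, we obtain for $x\geq0$
\begin{equation}\label{Qint}
\int_0^{x/(r+1)}e^{y}\,\frac{(x-(r+1)y)^{r-1}}{((r-1)!)^2}\,dy=Q_r(x),
\end{equation}
where the equality follows by expanding $e^y$.
\end{proof}

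The same series controls the score of the true root.

\begin{lemma}\label{tail}
For all $r$ and $L>0$,
$$\limsup_{n\to\infty}\prob\big(\sigma_r(1)<e^{-L}\big)\leq\int_L^\infty e^{-x}G_r'(x)\,dx.$$
\end{lemma}

\begin{proof}
Let $a_1<\cdots<a_k<n/2$. The root has $D\geq k$, with these first $k$ sizes in \eqref{factors}, exactly when some descending path from it has subtree sizes $n-a_1,\ldots,n-a_k$. There is at most one such path, so by Lemma \ref{paths} the probability is
\begin{equation}\label{rootpath}
\prod_{i=1}^k\frac1{n-a_i}.
\end{equation}
The sum of \eqref{rootpath} over all sizes is at most $1/k!$, so we may pass to the limit separately for each value of $k=\min\{D,r\}$. With $z_i=y_i/(1-y_i)$, the limiting measure is
$$\prod_i\frac{dy_i}{1-y_i}=\prod_i\frac{dz_i}{1+z_i}\leq\prod_idz_i\qquad(0<z_1<\cdots<z_k<1).$$
Now Lebesgue measure is the score multiplied by the corresponding measure in \eqref{measures}, taken with $m=1$ and in the variables $z_i$. Those measures together give mass $G_r(x)$ to scores of at least $e^{-x}$, and the claim follows.
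\end{proof}

\begin{remark}
For $r=\infty$, the Poisson product representation in \cite{justice} shows that the integral in Lemma \ref{tail} equals $e\,\prob(X\leq e^{-L})$.
\end{remark}

We next introduce a measure on views. For finite $r$, call a view with $D\geq r$ \emph{proper}. Deleting the edges of $v_1\cdots v_r$ identifies it with a list $w=(\tau_1,\ldots,\tau_r)$ of rooted unlabeled trees, where $a_i=|\tau_1|+\cdots+|\tau_i|<n/2$. The formula for deep vertices defines $s(w)$. Set
$$\mu(w)=\frac{n}{a_r+1}\prod_{i=1}^r\frac{\prob(T_{|\tau_i|}\cong\tau_i)}{a_i}.$$
We extend $\mu$ to pairs (proper view, mark) by taking its product with the uniform law. For $r=\infty$ there are no proper views.

A deep vertex of $T_h$ with $a_r<n/2$ determines a proper view, namely the subtree of its $(r-1)$th ancestor. If $h=n$, this is its actual view. Lemma \ref{paths} and the splitting property give, for any set $A$ of marked proper views and any $h\leq n$,
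\begin{align}
\E\,\#\{\text{deep vertices of $T_h$ with marked view in }A\}&\leq\frac hn\,\mu(A),\label{mu1}\\
\E\sum_{\substack{v\in T_h\text{ at depth }r\\ \text{with marked view in }A}}\frac{n}{a_r(v)+1}&\leq\mu(A),\label{mu2}
\end{align}
with equality in both when $h=n$. By \eqref{rootpath}, the probability that the root of $T_n$ has view $w$ is
$$\mu(w)\,\frac{a_r+1}{n}\prod_{i=1}^r\frac{a_i}{n-a_i}.$$
This likelihood ratio is the reason for squaring the last factor in \eqref{score}. It also shows that
\begin{equation}\label{mu3}
\prob(\text{the root has marked view in }A)\geq\int_As\,d\mu.
\end{equation}

To obtain concentration, we cut the tree at an early time, as in \cite{bubeck}. Let
$$M=\lceil L^7\rceil,\qquad\eta=L^{-5},$$
and delete the edges of $T_M$ from $T_n$. This leaves $M$ rooted \emph{pieces}. By P\'olya's urn, their sizes divided by $n$ converge to a uniform point of the simplex. Classify each vertex as shallow, deep or counted \emph{within its own piece}, still at scale $n$. Let $Y_{\rm sh}$ and $Y_{\rm dp}$ be the total numbers of shallow and deep counted vertices, and let $Y(A)$ be the number of deep counted vertices with marked view in $A$.

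\begin{lemma}\label{conc}
Fix $\delta\in(0,1/5)$. There is an $L_0(\delta)$ such that the following holds for all $L\geq L_0(\delta)$, all $r$, all sufficiently large $n$, and every set $A$ of marked proper views. With probability at least $1-e^{-2L}$, every piece has at most $\eta n$ vertices and, writing $G=G_r(L)$,
$$|Y_{\rm sh}-P_r(L)|\leq\delta G,\qquad|Y_{\rm dp}-Q_r(L)|\leq\delta G,\qquad Y(A)\leq\mu(A)+\delta G.$$
\end{lemma}

\begin{proof}
The probability that some piece exceeds $\eta n$ is at most $M(1-\eta)^{M-1}+o_n(1)$, and the first term is $e^{-\Omega(L^2)}$. Condition on $T_M$ and on the vertex sets of the pieces, and suppose that none exceeds $\eta n$. The pieces are then independent uniform attachment trees. By Lemma \ref{means} and Lemma \ref{linear} of the appendix, the conditional means of $Y_{\rm sh}$ and $Y_{\rm dp}$ are within $\delta G/4$ of $P_r(L)$ and $Q_r(L)$. By \eqref{mu1}, that of $Y(A)$ is at most $\mu(A)$.

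Let $H=\lceil10L\rceil$. By \eqref{depth}, the expected number of counted vertices at depth greater than $H$ in their pieces is at most $Me^{-10L}$. We may therefore discard them, changing both the failure probability and the means by at most this amount.

Let $\xi$ be the number of counted vertices of depth at most $H$ in one piece. Lemmas \ref{means} and \ref{linear} show that the expected number of counted vertices in any $T_h$ with $h\leq\eta n$ is at most $g=2\eta G$. We bound the moments of $\xi$ in the manner of the tree-graph inequalities of \cite{aizenman}. Any $j$ vertices contributing to $\xi$ span, together with the root of the piece, a subtree $S$ with at most $1+jH$ vertices. Whether they contribute depends only on $S$ and on the sizes of the components left by deleting its edges. A counted vertex remains counted in its own component, because passing to the component only removes factors from $s$. The splitting property thus gives $\E\xi^{j+1}\leq(1+jH)g\,\E\xi^j$, and hence
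$$\E\xi^j\leq j!\,H^{j-1}g^j.$$

Bernstein's inequality \cite[Corollary 2.11]{boucheron} states that independent nonnegative variables with $\sum_i\E\xi_i^j\leq\frac{j!}{2}Vc^{j-2}$ for all $j\geq2$ satisfy
$$\prob\Big(\Big|\sum_i(\xi_i-\E\xi_i)\Big|\geq x\Big)\leq2\exp\Big\{-\frac{x^2}{2(V+cx)}\Big\}.$$
Each of our three counts is a sum of independent contributions from the pieces, each bounded by the corresponding $\xi$. We can take $V=2MHg^2=O(L^{-2}G^2)$ and $c=Hg=O(L^{-4}G)$. A deviation of $\delta G/2$ therefore has probability $e^{-\Omega(\delta^2L^2)}$, which completes the proof.
\end{proof}

The upper bound now follows quickly.

\begin{theorem}\label{upper}
Fix $\delta\in(0,1/5)$. For all sufficiently large $L$, uniformly in $r$, the ranking by $\sigma_r$ with budget $K\geq(1+2\delta)G_r(L)$ satisfies
$$\limsup_{n\to\infty}\,(\text{error})\leq\int_{L-\delta}^\infty e^{-x}G_r'(x)\,dx+e^{-2L}.$$
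\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{conc}, and suppose that $\sigma_r(v)\geq e^{-(L-\delta)}$. Compute $s(v)$ within the piece of $v$, and let $j$ be its number of factors, with multiplicity. Each factor $y_i\leq\eta$ corresponds to a factor $z_i=y_i/(1-y_i)\leq1/e$ of $\sigma_r(v)$, and all other factors of $\sigma_r(v)$ are at most one. Hence $j\leq L$ and
$$s(v)\geq(1-\eta)^L\sigma_r(v)\geq e^{-L}.$$
Thus $v$ is counted, and there are at most $K$ such vertices. The root is therefore returned unless $\sigma_r(1)<e^{-(L-\delta)}$, and we conclude by Lemma \ref{tail}.
\end{proof}

\section{Lower Bounds and Sharp Asymptotics}

We give two lower bounds. The first is a Neyman--Pearson argument and is sharp when nearly all counted vertices are deep. The second is needed when $r$ is near or above $\sqrt L$. In that range many competitive vertices see the entire tree, and their ranks can react to everything in it.

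\begin{theorem}\label{lower}
Fix $\delta\in(0,1/5)$. For all sufficiently large $L$, uniformly in $r$, every $r$-local ranking with budget $K\geq1$ has the following properties.
\begin{enumerate}
\item[(a)] If $0<x_0<L$ and $K\leq Q_r(x_0)-2\delta G_r(L)$, then
$$\liminf_{n\to\infty}\,(\text{error})\geq\int_{x_0}^Le^{-x}Q_r'(x)\,dx-e^{-2L}.$$
\item[(b)] If $K\leq(1-5\delta)G_r(L)$, then
$$\liminf_{n\to\infty}\,(\text{error})\geq G_r(L)\,e^{-L-(\log L)^3}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G=G_r(L)$, and let $B$ be the set of marked proper views with $s\geq e^{-L}$. The ranking orders $B$ in a way that does not depend on the tree. Since the marks are continuous, $B$ has a lowest-ranked part of any prescribed $\mu$-mass up to $\mu(B)$. On the event of Lemma \ref{conc}, the view that a deep counted vertex has in its piece is its actual view in $T_n$, and it belongs to $B$. We call a vertex \emph{missed} if it is not among the top $K$.

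\emph{Part (a).} Lemmas \ref{paths} and \ref{means}, the latter with $h=\lceil n/2\rceil$, give $\mu(B)=2q(1/2)+o_n(1)$. By Lemma \ref{linear}, this is at least $Q_r(L)-\delta G$, which exceeds $Q_r(L)-Q_r(x_0)$. Let $A$ be the lowest-ranked part of $B$ with
$$\mu(A)=Q_r(L)-Q_r(x_0).$$
On the event of Lemma \ref{conc}, at least
$$Y_{\rm dp}-Y(A)\geq Q_r(x_0)-2\delta G\geq K$$
vertices have marked views in $B\setminus A$. If the root has its marked view in $A$, it is therefore missed. By \eqref{mu3}, the error is at least $\int_As\,d\mu-e^{-2L}$.

Lemma \ref{means} with $h=n$ gives $\mu\{e^{-L}\leq s<e^{-x}\}\leq Q_r(L)-Q_r(x)+o_n(1)$, uniformly for $x\in[x_0,L]$. Hence $\mu(A\cap\{s\geq e^{-x}\})\geq Q_r(x)-Q_r(x_0)-o_n(1)$, and
\begin{align*}
\int_As\,d\mu&=\int_0^\infty e^{-x}\mu(A\cap\{s\geq e^{-x}\})\,dx\\
&\geq\int_{x_0}^Le^{-x}\big(Q_r(x)-Q_r(x_0)\big)\,dx+e^{-L}\big(Q_r(L)-Q_r(x_0)\big)-o_n(1).
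\end{align*}
Integration by parts proves (a).

\emph{Part (b).} Put $R(v)=\varphi(1)/\varphi(v)$. This is the product of $a_i/(n-a_i)$ over all ancestral sizes of $v$ in $T_n$. We recall the posterior formula of \cite{crane}. There are $(n-1)!/\varphi(v)$ orders in which a given tree can be grown from $v$, and all are equally likely. So, given a uniformly relabeled copy of $T_n$ and the marks, the root is $v$ with probability proportional to $1/\varphi(v)$. Consequently,
\begin{equation}\label{posterior}
\text{error}=\E\left[\frac{\sum_{v\text{ missed}}R(v)}{\sum_vR(v)}\right].
\end{equation}
For the denominator, Lemma \ref{paths} gives
$$\E\Big(\sum_vR(v)\Big)^{1/2}\leq\E\sum_vR(v)^{1/2}=\prod_{a=1}^{n-1}\Big(1+\frac1{\sqrt{a(n-a)}}\Big)\leq e^{\pi}.$$
Thus $\sum_vR(v)\leq L$ with probability at least $1-e^\pi/\sqrt L$.

For the numerator, take $A=B$ if $\mu(B)\leq\delta G$. Otherwise let $A$ be the lowest-ranked part of $B$ with $\mu(A)=\delta G$. On the event of Lemma \ref{conc}, at least $(1-4\delta)G$ counted vertices are either shallow or deep with marked view in $B\setminus A$. At least $\delta G$ of them are missed. If one of these missed vertices is deep, it outranks all of $A$. Hence one of the following holds:
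\begin{enumerate}
\item[(I)] at least $\delta G$ shallow counted vertices are missed;
\item[(II)] $\mu(A)=\delta G$, and every vertex with marked view in $A$ is missed.
\end{enumerate}
We bound the missed weight in each case.

For (I), every piece has at least $M^{-3}n$ vertices with probability at least $1-1/M-o_n(1)$. Also, $T_M$ has height at most $10\log M$ with probability tending to one as $L\to\infty$, since its expected number of vertices at depth $k$ is at most $(1+\log M)^k/k!$. On these two events, every shallow counted vertex satisfies
\begin{equation}\label{shallow}
R(v)\geq s(v)\,(M^{-3})^{10\log M}\geq e^{-L-30(\log M)^2}.
\end{equation}

For (II), suppose that $\mu(A)=\delta G$. Let $W$ be the sum of $n/(a_r(v)+1)$ over the vertices $v$ at depth exactly $r$ in $T_n$ that have $a_r(v)<n/2$ and marked view in $A$. Each such vertex has $R(v)\geq s(v)/y_r\geq e^{-L}n/(a_r+1)$. Under (II), the missed weight is therefore at least $e^{-L}W$. By the equality case of \eqref{mu2}, $\E W=\delta G$.

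To estimate $\E W^2$, consider ordered pairs $(v,v')$ of contributing vertices. Condition on the path from $v$ to the root and on the vertex sets of the components left by deleting its edges. If $v'$ descends from a different child of the root, it lies in the component of the root, which is independent of the marked view of $v$. By \eqref{mu2}, these pairs contribute at most $\mu(A)^2$.

For pairs below the same child $v_r$ of the root, we enlarge $A$ to $B$, so that the condition on $v$ involves only sizes. Write $y_r=e^{-b}$ and note that $(r+1)b\leq L$. The vertex $v'$ lies at depth $k$ in the component of $v_{k+1}$, for some $0\leq k<r$. The last $r+1-k$ factors of $s(v')$ are at most $e^{-b}$, so $v'$ is counted in that component at level $L-(r+1-k)b$. The component has at most $e^{-b}n$ vertices. By Lemma \ref{means} and the first inequality in \eqref{Gfacts}, the conditional expected number of such $v'$ is at most
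$$\sum_{k=0}^{r-1}\frac{(L-(r+1)b)^k}{(k!)^2}+o_n(1)\leq G_r(L-(r+1)b)+o_n(1)\leq e^{-b}G+o_n(1).$$
Each has weight at most $e^b\leq e^L$, so these pairs contribute at most $\mu(B)(G+o_n(1))\leq G^2+o_n(1)$. Altogether $\E W^2\leq2G^2$ for large $n$, and the Paley--Zygmund inequality gives
$$\prob(W\geq\delta G/2)\geq\delta^2/8.$$

All the other events used above have probability tending to one as $n\to\infty$ and then $L\to\infty$. So, with probability at least $\delta^2/16$, the denominator in \eqref{posterior} is at most $L$, while the numerator is at least $\frac12\delta Ge^{-L-30(\log M)^2}$ whichever of (I) and (II) occurs. Since $\log M=O(\log L)$, this proves (b).
\end{proof}

We can now prove the main result. It uses one more estimate for power series, Lemma \ref{series} of the appendix.

\begin{theorem}\label{main}
Let $\ell=\log(1/\eps)$, and let $F_r$ and $\gamma_r$ be as in \eqref{F}. For the uniform attachment tree,
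$$\lim_{\eps\to0}\ \sup_{r\in\{1,2,\ldots,\infty\}}\left|\frac{K_r(\eps)}{\gamma_rF_r(\ell)}-1\right|=0.$$
The same holds with $K_r(\eps)$ replaced by the least budget for which the ranking by $\sigma_r$ has limiting error at most $\eps$.
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat a fixed finite $r$ and a sequence $r\to\infty$, with the value $\infty$ allowed.

Suppose first that $r$ is fixed, and put $c=(r+1)^{r-1}/(r-1)!$. Both $G_r(x)$ and $Q_r(x)$ differ from $ce^{x/(r+1)}$ by a polynomial. Therefore
$$\int_L^\infty e^{-x}G_r'(x)\,dx\sim\int_L^\infty e^{-x}Q_r'(x)\,dx\sim\frac crs_L\sim\frac{c^{r+1}}{r\,G_r(L)^r},\qquad s_L=e^{-rL/(r+1)}.$$
Let $K^*=c^{1+1/r}(r\eps)^{-1/r}$. Since $F_r(\ell)\sim(r^r/r!)e^{\ell/r}$, we have $K^*\sim\gamma_rF_r(\ell)$.

Given $\theta>1$, choose $L$ with $G_r(L)=\theta K^*$. The bound in Theorem \ref{upper} is at most $(e^\delta\theta^{-r}+o(1))\eps$, which is less than $\eps$ for small $\delta$. Thus a budget of $\lceil(1+2\delta)\theta K^*\rceil$ suffices for $\sigma_r$.

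Given $\theta<1$, choose $x_0$ with $Q_r(x_0)=\theta K^*$ and let $L=x_0+C$. The bound in Theorem \ref{lower}(a) is asymptotic to $(1-e^{-Cr/(r+1)})\theta^{-r}\eps$, which exceeds $\eps$ for a large constant $C$. If $\delta$ is small enough in terms of $C$ and $\theta$, that bound applies to every $K\leq\theta^2K^*$. Letting $\theta\to1$ from both sides settles the case of fixed $r$.

Now suppose that $r\to\infty$, so that $\gamma_r\to e^2$. Put $\rho=\min\{r,\sqrt\ell\}$ and $L_t=\ell+\ell/\rho+(1+t)\rho$. By Lemma \ref{series}, for each fixed $t\in(-1,1)$,
\begin{equation}\label{calibrate}
G_r(L_t)\sim e^{2+t}F_r(\ell),\qquad G_r(L_t)e^{-L_t}=\eps\,e^{-t\rho+O(\log\rho)}.
\end{equation}
By \eqref{Gfacts}, $G_r'\leq3G_r/4$ for large arguments, so the integral in Theorem \ref{upper} is $O(G_r(L)e^{-L})$. Taking $L=L_t$ with $t>0$ makes the error $o(\eps)$, with a budget asymptotic to $(1+2\delta)e^{2+t}F_r(\ell)$.

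For the lower bound take $t<0$. If $r>\ell^{1/3}$, then $\rho$ dominates $(\log\ell)^3$. Theorem \ref{lower}(b) with $L=L_t$ and \eqref{calibrate} then give $K_r(\eps)>(1-5\delta)G_r(L_t)$. If $r\leq\ell^{1/3}$, apply Theorem \ref{lower}(a) with $x_0=L_t$ and $L=L_{t/2}$. At both points $Q_r\sim G_r$, by \eqref{poisson} below. The integral in that theorem is at least
$$e^{-L}\big(Q_r(L)-Q_r(x_0)\big)\sim(1-e^{t/2})\,G_r(L)e^{-L},$$
which is much larger than $\eps$ by \eqref{calibrate}. Hence $K_r(\eps)>Q_r(L_t)-2\delta G_r(L_{t/2})$. Letting $\delta$ and $t$ tend to zero finishes the proof.
\end{proof}

The formula simplifies in each range of $r$. Below, $\Phi$ is the standard normal distribution function.

\begin{corollary}\label{regimes}
Let $\eps\to0$, and allow $r$ to depend on $\eps$.
\begin{enumerate}
\item[(a)] If $(r-\sqrt\ell)/\ell^{1/4}\to-\infty$, and in particular if $r$ is fixed, then
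$$K_r(\eps)\sim\gamma_r\frac{r^r}{r!}\,\eps^{-1/r}.$$
\item[(b)] If $(r-\sqrt\ell)/\ell^{1/4}\to x\in\mathbb{R}$, then
$$\frac{K_r(\eps)}{K_\infty(\eps)}\to\Psi(x)=\Phi(\sqrt2x)+\sqrt2\,e^{x^2}\Phi(-2x),\qquad\text{where}\quad K_\infty(\eps)\sim\frac{e^{2+2\sqrt\ell}}{2\sqrt\pi\,\ell^{1/4}}.$$
\item[(c)] We have $K_r(\eps)\sim K_\infty(\eps)$ if and only if $(r-\sqrt\ell)/\ell^{1/4}\to\infty$. We have $K_r(\eps)=O(K_\infty(\eps))$ if and only if $r\geq\sqrt\ell-O(\ell^{1/4})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Z\sim\text{Pois}(\ell/r)$. Splitting the series at $k=r$ gives
\begin{equation}\label{split}
F_r(\ell)=P_r(\ell)+\frac{r^r}{r!}e^{\ell/r}\,\prob(Z\geq r).
\end{equation}
Since $\prod_{j\leq k}\min\{j,r\}\geq r!\,r^{k-r}$ for every $k$, we also have
\begin{equation}\label{Fupper}
F_r(\ell)\leq\frac{r^r}{r!}e^{\ell/r}.
\end{equation}
In case (a), $\prob(Z\geq r)\to1$ by Chebyshev's inequality, and the claim follows.

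For (b), note that $\ell^k/(k!)^2$ is $e^{2\sqrt\ell}$ times the square of the $\text{Pois}(\sqrt\ell)$ mass at $k$. The local limit theorem gives $F_\infty(\ell)\sim e^{2\sqrt\ell}/(2\sqrt\pi\,\ell^{1/4})$ and $P_r(\ell)/F_\infty(\ell)\to\Phi(\sqrt2x)$. Moreover, $r+\ell/r-2\sqrt\ell\to x^2$ and $\prob(Z\geq r)\to\Phi(-2x)$. Substituting these and Stirling's formula into \eqref{split} proves (b).

Finally,
$$\Psi'(x)=2\sqrt2\,xe^{x^2}\Phi(-2x)-e^{-x^2}/\sqrt\pi,$$
which is negative by the usual bound on Mills' ratio. Thus $\Psi$ decreases strictly from $\infty$ to $1$. Part (c) follows because $K_r(\eps)$ is nonincreasing in $r$.
\end{proof}

\begin{remark}
The lower bounds apply to the Jordan-$r$ centrality of \cite{baumler}. The upper bound shows that the exponent predicted there is attained by $\sigma_r$; we have not proved an upper bound for Jordan-$r$ itself. The restriction to rankings is essential, since an algorithm that could pool the views would read the whole tree from the view of the centroid.
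\end{remark}

\section{Appendix}

The first estimate says that the expected count in a piece is nearly proportional to the size of the piece.

\begin{lemma}\label{linear}
As $L\to\infty$, uniformly in $r$ and $m\in(0,1]$,
$$|p(m)-mP_r(L)|+|q(m)-mQ_r(L)|=o\big((m+L^{-7})G_r(L)\big).$$
\end{lemma}

\begin{proof}
Write $G=G_r(L)$ and $u_k=L^k/(k!)^2$. Then $e^{-2\sqrt L}u_k$ is the square of the $\text{Pois}(\sqrt L)$ mass at $k$. These masses are $O(L^{-1/4})$, and their squares have a sum of order $L^{-1/4}$. Together with the Poisson Chernoff bound and $G\geq G_\infty(L)/2$, this gives
\begin{equation}\label{poisson}
\max_ku_k=O(L^{-1/4}G),\qquad\sum_{|k-\sqrt L|>L^{1/3}}u_k\leq e^{-\Omega(L^{1/6})}G.
\end{equation}

Suppose first that $m=e^{-b}\geq L^{-8}$. The $k$th term of $p(m)$ is $u_k(1-kb/L)_+^k$. For $|k-\sqrt L|\leq L^{1/3}$ this is $(1+o(1))mu_k$ uniformly, since $b\leq8\log L$. The other terms of $p(m)$ and $mP_r(L)$ total $o(mG)$ by \eqref{poisson}.

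For finite $r$, formula \eqref{Qint} gives
$$0\leq Q_r(L)-\frac{q(m)}m\leq u_{r-1}\int_0^b\exp\Big\{y\Big(1-\frac{(r-1)^2}{L}\Big)\Big\}\,dy.$$
If $r-1\geq\sqrt L-L^{1/3}$, the integral is $O(\log L)$, and the first estimate in \eqref{poisson} makes the right side $o(G)$. Otherwise the integral is at most $L^8$, and the second estimate does the same. For $r=\infty$ both $q$ and $Q_r$ vanish.

If $m<L^{-8}$, monotonicity and the preceding case give $p(m)+q(m)\leq2L^{-8}G$, which suffices.
\end{proof}

The second estimate converts the series $G_r$ into the series $F_r$.

\begin{lemma}\label{series}
Suppose that $\ell\to\infty$ and $r\to\infty$, with $r=\infty$ allowed, and put $\rho=\min\{r,\sqrt\ell\}$. For fixed $t\in(-1,1)$,
$$G_r\big(\ell+\ell/\rho+(1+t)\rho\big)\sim e^{2+t}F_r(\ell),\qquad\log F_r(\ell)=\frac\ell\rho+\rho+O(\log\rho).$$
\end{lemma}

\begin{proof}
Let $\kappa=\ell/\rho$, so that $\kappa\to\infty$ and $\min\{\kappa,r\}=\rho$. Let $x\sim\ell$. In each of the series $F_r(x)$ and $G_r(x)$, the ratio of the $k$th term to the preceding one is $x/(kd)$, where $\min\{k,r\}\leq d\leq\min\{k,r\}+1$. Fix $\beta\in(0,1/2)$. Eventually this ratio is at most $(1+\beta/2)^{-1}$ for $k\geq(1+\beta)\kappa$, and at least $1+\beta/2$ for $k\leq(1-\beta)\kappa$. The terms with $|k-\kappa|>2\beta\kappa$ are therefore negligible, even after multiplication by $k$. Both series are thus carried by $k=(1+o(1))\kappa$, and
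\begin{equation}\label{logder}
\frac{G_r'(x)}{G_r(x)}\sim\frac\kappa x\sim\frac1\rho.
\end{equation}

The ratio of the $k$th term of $G_r(\ell+\ell/\rho)$ to that of $F_r(\ell)$ is
$$(1+1/\rho)^k(1+1/r)^{-(k-r+1)_+}.$$
For $k=(1+o(1))\kappa$ this tends to $e$. Indeed, if $r\leq\sqrt\ell$, it equals $(1+1/r)^{\min\{k,r-1\}}$, and $\kappa\geq r$. If $r>\sqrt\ell$, then $k\sim\rho$ and $(k-r+1)_+=o(r)$. Hence $G_r(\ell+\ell/\rho)\sim eF_r(\ell)$, and integrating \eqref{logder} over an interval of length $(1+t)\rho$ gives the first claim.

If $r\leq\sqrt\ell$, the probability in \eqref{split} is at least $\prob(\text{Pois}(r)\geq r)\geq1/2$. The second claim then follows from \eqref{split}, \eqref{Fupper} and Stirling's formula. If $r>\sqrt\ell$, we use $F_\infty(\ell)\leq F_r(\ell)\leq F_{\lfloor\sqrt\ell\rfloor}(\ell)$, where both outer terms have logarithm $2\sqrt\ell+O(\log\ell)$.
\end{proof}

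\end{document}
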